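# The Cost of Small Jumps: Exact First-Order Asymptotics of the Minimax Option Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the game in which an Investor hedges an option for $n$ rounds against returns of size at most $\zeta$ whose squares sum to at most $c$. Abernethy, Bartlett, Frongillo and Wibisono showed that its value tends to the Black-Scholes price for convex, Lipschitz, eventually linear payoffs, and bounded the excess by $O(\zeta^{1/4})$. We determine the excess to first order. If $\zeta\to0$ and $n\zeta^2\downarrow c+b$ with $b$ finite, or more generally $c\le n\zeta^2\to c+b\le\infty$, it equals $A_b\zeta+o(\zeta)$. Here $A_b$ is the value of a control problem in which Nature spends spare rounds to obtain skewness. We also find necessary and sufficient conditions, on the payoff and on $\zeta$, for the Black-Scholes limit to hold. Finally, we give an explicit hedge with excess $O(\zeta)$, and show that the Black-Scholes hedge of a call has worst-case excess of exact order $\zeta\log(1/\zeta)$.

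## 1 Introduction

The seller of an option can offset her liability by trading the underlying asset. Black and Scholes [4] showed that the offset can be made exact when the price is a geometric Brownian motion and trading is continuous. Bick [3] developed the same idea for continuous paths, with quadratic variation serving as the clock. Real prices jump, however, and one would like to know what the jumps can cost when they are chosen by an adversary.

DeMarzo, Kremer and Mansour [7, 8] used online learning to derive price bounds that depend only on realized quadratic variation. Abernethy, Frongillo and Wibisono [2] obtained the Black-Scholes price as the limit of a game with a variance constraint on each round. Lam and Liu [10] confined each return to an interval and also treated non-convex payoffs.

The work closest to ours is that of Abernethy, Bartlett, Frongillo and Wibisono [1]. Their adversary has a total budget $c$ for squared returns and a bound $\zeta$ on each return. They prove convergence to the Black-Scholes price for convex, Lipschitz, eventually linear payoffs, and show that the Black-Scholes hedge loses at most an additional $O(\zeta^{1/4})$. They suggest that convexity and the Lipschitz property are both necessary.

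This leaves three questions. How large is the gap to the Black-Scholes price? Which hypotheses are needed? Does the Black-Scholes hedge attain the best rate? We answer all three. The gap is of order $\zeta$, and we identify its coefficient for every limiting value of $n\zeta^2$. The limit theorem holds exactly for convex payoffs of polynomial growth, so the Lipschitz property is not needed. The Black-Scholes hedge misses the best rate by a logarithmic factor.

A logarithm also appears in related bounds. For martingales with increments at most $\zeta$ and constant total conditional variance, Röllin [11] and Guo [9] bound the normal approximation error for Lipschitz test functions by $O(\zeta\log(1/\zeta))$. Zhang and Ramdas [13] turn Röllin's argument into an online algorithm for convex Lipschitz payoffs in an additive game, again with a logarithmic loss. Expansions around Black-Scholes within given jump models are studied in [6]. We know of no earlier determination of the first-order term of the minimax price.

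Our proofs borrow the Taylor expansion of [1], the one-round duality of [10], the smoothing by a small extra variance that is standard in martingale limit theory [5, 9], and Skorokhod embedding [12]. We add a potential that controls the rounds near expiry, and an analysis of how Nature trades rounds for skewness.

## 2 The Black-Scholes Formula

Let $W$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$, and let $G(t)=e^{W(t)-t/2}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

A *payoff* is a continuous function $g:(0,\infty)\to\mathbb R$. It is *polynomially bounded* if $|g(x)|\le C(x^{p_0}+x^{-p_0})$ for some $C,p_0\ge 0$. Its Black-Scholes price is
$$U(S,c)=\mathbb E\,g(S\,G(c)).$$
Put $D=S\partial_S$ and $\mathcal L=\partial_c-\frac12(D^2-D)$. For polynomially bounded $g$, the function $U$ is smooth on $c>0$ and satisfies $\mathcal LU=0$. The Black-Scholes hedge invests $DU$ dollars. We need two further sensitivities:
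$$\Gamma=S^2U_{SS}=2U_c,\qquad \kappa=-\tfrac13(\Gamma+D\Gamma)=-\tfrac13\,\partial_S(S^3U_{SS}).$$

Suppose $g$ is also convex, and let $\mu=g''$, a nonnegative measure. Up to an affine function, $g$ is the $\mu$-mixture of calls with strikes $K\ge1$ and puts with strikes $K<1$. Hence
$$\Gamma(S,c)=\int\frac{K\phi(d)}{\sqrt c}\,\mu(dK),\qquad d=\frac{\log(S/K)-c/2}{\sqrt c}.\tag{1}$$
In particular $U$ increases with $c$, strictly so unless $g$ is affine.

## 3 The Minimax Hedging Game

Fix $S_0=S>0$, $c_0=c>0$ and $0<\zeta<1$. In round $k=1,\dots,n$ the Investor invests $\Delta_k$ dollars. Nature then picks a return $r_k$ with $|r_k|\le\min\{\zeta,\sqrt{c_{k-1}}\}$, and the state becomes
$$S_k=S_{k-1}(1+r_k),\qquad c_k=c_{k-1}-r_k^2.$$
The Investor's regret is $g(S_n)-\sum_k\Delta_kr_k$. As in [1], the value of the game is given by $V^{(0)}_\zeta(S;c)=g(S)$ and
$$V^{(n)}_\zeta(S;c)=\inf_{\Delta\in\mathbb R}\ \sup_{|r|\le\min\{\zeta,\sqrt c\}}\Big\{-\Delta r+V^{(n-1)}_\zeta\big(S(1+r);c-r^2\big)\Big\}.$$

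## 4 Asymptotic Results

Nature needs about $c/\zeta^2$ rounds to spend its budget, so $n\zeta^2-c$ measures its spare rounds. For $b\in[0,\infty]$, let $\mathcal Q_b$ be the set of progressively measurable processes $q\ge0$ with $\int_0^cq_t\,dt\le b$ almost surely. Define
$$A_b(S,c)=\sup_{q\in\mathcal Q_b}\ \mathbb E\int_0^c\big|\kappa(SG(t),c-t)\big|\,\frac{q_t}{1+q_t}\,dt.\tag{2}$$
Thus $A_0=0$ and $A_\infty=\mathbb E\int_0^c|\kappa(SG(t),c-t)|\,dt$. Our main result is the following.

**Theorem 1.** *Let $g$ be convex and polynomially bounded, and let $S,c>0$. Suppose that $\zeta_n\to0$, $n\zeta_n^2\ge c$, and $n\zeta_n^2\to c+b$ with $b\in[0,\infty]$. Then $A_b(S,c)<\infty$ and*
$$V^{(n)}_{\zeta_n}(S;c)=U(S,c)+\zeta_nA_b(S,c)+o(\zeta_n).$$
*If $b>0$, then $A_b>0$ unless $g$ is a linear combination of $1$, $x$ and $1/x$. For a call or put with strike $K$, with $d$ as in (1) and $y=d-\sqrt c$,*
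$$A_\infty(S,c)=\frac{K\phi(d)}3\left(|y|+\frac{\Phi(-|y|)}{\phi(y)}\right).\tag{3}$$

For an at-the-money call with small $c$ and $b=\infty$, the adversary therefore adds about $K\zeta/6$ to the price.

The next result holds for every $n$. It replaces the bound $(18c+8/\sqrt{2\pi})LK_0\zeta^{1/4}$ of [1, Theorem 4], and by Theorem 1 its order in $\zeta$ is optimal.

**Theorem 2.** *There is an absolute constant $C$ such that, for every convex $L$-Lipschitz $g$ and all $S,c,\zeta,n$,*
$$\big|V^{(n)}_\zeta(S;c)-U(S,\bar c)\big|\le C(1+\bar c)LS\,\zeta,\qquad \bar c=\min\{c,n\zeta^2\}.$$
*If $g$ is affine on $[K_0,\infty)$, the factor $S$ may be replaced by $\min\{S,K_0\}$.*

For small $\zeta$ the explicit hedge (10) achieves this bound. We do not claim that it achieves the constant $A_b$.

We can also say exactly when the limit theorem of [1] is true.

**Theorem 3.** *Let $g$ be a payoff with $\mathbb E|g(SG(c))|<\infty$ for all $S,c>0$.*

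1. *The convergence $V^{(n)}_{\zeta_n}(S;c)\to U(S,c)$ holds for all $S,c>0$ and all sequences with $\zeta_n\to0$ and $\liminf n\zeta_n^2>c$ if and only if $g$ is convex and polynomially bounded.*
2. *Let $g$ be convex, polynomially bounded and not affine, and fix $S,c>0$. Then $V^{(n)}_{\zeta_n}(S;c)\to U(S,c)$ if and only if $\zeta_n\to0$ and $\liminf n\zeta_n^2\ge c$.*
3. *Let $g$ be polynomially bounded but possibly non-convex. For sequences as in part 1, $V^{(n)}_{\zeta_n}(S;c)\to\sup_{\sigma}\mathbb E\,g(SG(\sigma))$, where $\sigma$ ranges over stopping times bounded by $c$.*

Part 3 is the counterpart in this game of the controlled-volatility limit in [10].

Finally, let $R_\zeta(S;c)$ be the supremum, over $n$ and over Nature's moves, of the regret of the Black-Scholes hedge $\Delta_k=DU(S_{k-1},c_{k-1})$ used in [1].

**Theorem 4.** *For a call with strike $K$ and fixed $S,c>0$, as $\zeta\to0$,*
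$$R_\zeta(S;c)=U(S,c)+\frac{2K}{3\sqrt{2\pi e}}\,\zeta\log\frac1\zeta+O(\zeta).$$

Sections 5 and 6 prove the expansion in Theorem 1, and Theorem 2. The lemmas are proved in Appendices A–C. Appendix D contains the last two assertions of Theorem 1 and the proof of Theorem 4. Appendix E proves Theorem 3.

## 5 Lower Bound

We first set up three tools, which also serve for the upper bound. A random sequence $(r_k)_{k\le n}$ is *admissible* if it is a martingale difference sequence, in some filtration, with $|r_k|\le\zeta$ and $\sum r_k^2\le c$. It is a *tree* if each $r_k$ takes at most two values given $r_1,\dots,r_{k-1}$.

**Lemma 5.** *For every payoff, $V^{(n)}_\zeta(S;c)=\sup\mathbb E\,g(S_n)$, where the supremum may be taken over all admissible sequences or over trees. Moreover, for each real $j$, $\mathbb E\max_kS_k^j$ is bounded uniformly over $n$, admissible sequences and sufficiently small $\zeta$.*

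In particular the value is nondecreasing in $n$ and $\zeta$, is at least $g(S)$, and is unchanged when $c$ is replaced by $\bar c$.

The second tool reduces the problem to third moments.

**Lemma 6.** *Fix a convex, polynomially bounded $g$ and $S,c>0$. There is a constant $M$ with the following property. Put*
$$\tau_k=c_k+M^2\zeta^2,\qquad Y=\mathbb E\,[U(S_n,\tau_n)-g(S_n)]\ge0.$$
*Then, uniformly over $n$, admissible sequences and sufficiently small $\zeta$:*

1. *$\mathbb E\,g(S_n)=U(S,c)+\mathbb E\sum_kr_k^3\kappa(S_{k-1},\tau_{k-1})-Y+O(\zeta^{9/8})$, and the expected sum is $O(\zeta)$.*
2. *If $c_n<\zeta^2$ almost surely, then $Y=O(\zeta^{9/8})$.*
3. *$A_\infty<\infty$, and for each $\varepsilon>0$ there is a continuous $f$ with compact support in $(0,\infty)^2$ such that*
$$\mathbb E\sum_kr_k^2|\kappa-f|(S_{k-1},\tau_{k-1})\le\varepsilon,\qquad \mathbb E\int_0^c|\kappa-f|(SG(t),c-t)\,dt\le\varepsilon.$$

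Fix $\varepsilon$ and such an $f$, extended by zero to $\tau\le0$. Write
$$f_k=f(S_{k-1},\tau_{k-1}),\qquad F(t)=|f(SG(t),c-t)|,\qquad J=\zeta^{-1}\mathbb E\sum_kr_k^3f_k.$$
Let $A_b^f$ be the quantity (2) with $f$ in place of $\kappa$. Then
$$\big|\mathbb E\,g(S_n)-U(S,c)-\zeta J+Y\big|\le\varepsilon\zeta+O(\zeta^{9/8}),\qquad|A_b^f-A_b|\le\varepsilon.\tag{4}$$

The third tool places Nature's moves on the path of $G$. Let $\sigma_0=0$. Given $\mathcal F_{\sigma_{k-1}}$-measurable $\alpha_k,\beta_k\in[0,\zeta]$, let $\sigma_k$ be the first $t\ge\sigma_{k-1}$ at which $G(t)/G(\sigma_{k-1})-1\in\{-\alpha_k,\beta_k\}$, and let $r_k$ be this value. We call such a sequence *embedded*. It satisfies $S_k=SG(\sigma_k)$ and, with $\mathbb E_{k-1}$ denoting expectation given $\mathcal F_{\sigma_{k-1}}$,
$$\mathbb E_{k-1}r_k=0,\qquad v_k:=\mathbb E_{k-1}r_k^2=\alpha_k\beta_k,\qquad\mathbb E_{k-1}r_k^3=v_k(\beta_k-\alpha_k).\tag{5}$$
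Every tree has the law of an embedded sequence. Put $t_k=v_1+\dots+v_k$.

**Lemma 7.** *For fixed $c$, uniformly over $n$, $\zeta\le1/2$ and admissible embedded sequences,*
$$\mathbb E\max_k\big(|\sigma_k-t_k|+|c-c_k-t_k|\big)=O(\zeta).$$

So as $\zeta=\zeta_n\to0$, the variables $t_n$ are uniformly integrable. Since $f$ is uniformly continuous, and $G$ is uniformly continuous on $[0,c+1]$, we also have
$$\max_k\ \sup_{t_{k-1}\le t\le t_k+\sqrt\zeta}\big|\,|f_k|-F(t)\big|\to0\quad\text{in probability.}\tag{6}$$

*Proof of the lower bound in Theorem 1.* The *symmetric strategy* plays $\pm\zeta$ with equal probabilities while $c_{k-1}\ge\zeta^2$, and plays $0$ afterwards. Its conditional third moments vanish, and $c_n<\zeta^2$ because $n\zeta^2\ge c$. Lemmas 5 and 6 give
$$V^{(n)}_\zeta(S;c)\ge U(S,c)-O(\zeta^{9/8}).\tag{7}$$
This settles $b=0$, so let $b>0$ and $q\in\mathcal Q_b$.

Replace $q$ by $(1-1/j)\min\{q,j\}$, extended by zero outside $[0,c]$, and then by its average over the preceding time interval of length $1/i$. For large $j$, and then large $i$, this changes $\mathbb E\int_0^cFq/(1+q)\,dt$ arbitrarily little. We may therefore assume that $q$ is adapted, bounded, continuous and compactly supported, with $\int_0^\infty q\,dt\le b'$ for a constant $b'<b$.

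We define an embedded sequence. Let $N$ be the first $k\ge0$ at which
$$c_k<\zeta^2\qquad\text{or}\qquad c_k\ge(n-k)\zeta^2.$$
Note that $N\le n$. For $k\le N$, let $e_k\in\{\pm1\}$ be the sign of $f_k$, and use the two values
$$e_k\zeta\qquad\text{and}\qquad-\frac{e_k\zeta}{1+q(\sigma_{k-1})}.$$
After round $N$, follow the symmetric strategy.

Nature moves only when $c_{k-1}\ge\zeta^2$, so the sequence is admissible. Also $c_N<(n-N+1)\zeta^2$. For $N\ge1$ this follows from $c_N\le c_{N-1}$ and the minimality of $N$, and for $N=0$ it follows from $c\le n\zeta^2$. The remaining rounds therefore bring the budget below $\zeta^2$ on every path, and $Y=O(\zeta^{9/8})$.

For $k\le N$ we have $\zeta^2=v_k(1+q(\sigma_{k-1}))$. Summing, and using Lemma 7 and the continuity of $q$,
$$N\zeta^2=t_N+\int_0^{t_N}q\,dt+o_P(1)\le c-c_N+b'+o_P(1).$$
Hence $(n-N)\zeta^2-c_N\ge n\zeta^2-c-b'-o_P(1)$, which is positive with probability tending to one. On that event the first stopping condition applies, so $c_N<\zeta^2$. It follows that $t_N\to c$ in probability.

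By (5), (6), Lemma 7 and uniform integrability,
$$J=\mathbb E\sum_{k\le N}|f_k|\,v_k\,\frac{q(\sigma_{k-1})}{1+q(\sigma_{k-1})}\longrightarrow\mathbb E\int_0^cF(t)\frac{q_t}{1+q_t}\,dt.$$
Taking the supremum over $q$ and applying (4) gives $\liminf(V^{(n)}_{\zeta_n}-U)/\zeta_n\ge A_b-2\varepsilon$. Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

## 6 Upper Bound

### 6.1 Intuition

A return $r$ costs the Black-Scholes hedger about $\kappa r^3$. By (5), a step of variance $\zeta^2/(1+q)$ has third moment at most $\zeta q/(1+q)$ times its variance. Such steps use $1+q$ times as many rounds as symmetric ones. This is the trade-off in (2).

The difficulty is that $\kappa$ can be of order $1/\tau$ when the remaining budget is $\tau$. Summing this worst case produces a logarithm. For a call, however, $\kappa$ is that large only within about $\sqrt\tau$ of the strike, and a martingale is unlikely to be there. The potential $H$ below makes this quantitative, simultaneously for all of Nature's strategies.

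### 6.2 Proof of the Upper Bound in Theorem 1

If $g$ is affine, then $V^{(n)}_\zeta=U$ and there is nothing to prove. Otherwise, choose for each $n$ an embedded tree with $\mathbb E\,g(S_n)\ge V^{(n)}_\zeta(S;c)-\zeta^2$.

*Nature spends its budget.* By (7) and Lemma 6(1), $Y=O(\zeta)$. For $\tau>0$, the function $U(x,\tau)-g(x)$ is continuous, strictly positive and increasing in $\tau$. By Lemma 5, $S_n$ and $1/S_n$ are tight. Hence $c_n\to0$ in probability, and so $t_n\to c$ in probability by Lemma 7.

*The tree defines a control.* For a given product $\alpha_k\beta_k=v_k$, the difference $|\beta_k-\alpha_k|$ is at most $\zeta-v_k/\zeta$. Thus (5) gives
$$J\le\mathbb E\sum_k|f_k|\,v_k\,(1-v_k/\zeta^2).\tag{8}$$
Let $I_k=(t_{k-1}+\sqrt\zeta,\ t_k+\sqrt\zeta]$ and define
$$q_t=\sum_{k:\,v_k>0}\Big(\frac{\zeta^2}{v_k}-1\Big)\mathbf 1\{t\in I_k,\ t>\sigma_{k-1}\}.$$
This process is progressively measurable, because $v_k$, $t_{k-1}$ and $t_k$ are $\mathcal F_{\sigma_{k-1}}$-measurable. It satisfies $\int_0^\infty q\,dt\le n\zeta^2-t_n$.

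By Lemma 7, with probability tending to one, $\sigma_{k-1}\le t_{k-1}+\sqrt\zeta$ for every $k$. On that event $q/(1+q)=1-v_k/\zeta^2$ throughout $I_k$. Now (6), (8) and uniform integrability give
$$J\le\mathbb E\int_0^cF(t)\frac{q_t}{1+q_t}\,dt+o(1).$$

If $b=\infty$, then $q\in\mathcal Q_b$. If $b<\infty$, set $q$ to zero once its integral reaches $b$. The result lies in $\mathcal Q_b$, and the objective falls by at most
$$\|f\|_\infty\,\mathbb E\min\{c,\ (n\zeta^2-t_n-b)_+\}=o(1).$$
In both cases $J\le A_b^f+o(1)$. Since $Y\ge0$, (4) gives $\limsup(V^{(n)}_{\zeta_n}-U)/\zeta_n\le A_b+2\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### 6.3 An Explicit Hedge and the Proof of Theorem 2

Choose $p\ge1$ and a Borel function $\theta=\theta(K)\in[-p,p]$ such that
$$m(S)=\int K(S/K)^\theta\,\mu(dK)<\infty.$$
We use three choices.

- If $g$ is $L$-Lipschitz, take $p=1$ and $\theta\equiv1$. Then $m(S)\le2LS$.
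- If $g$ is also affine on $[K_0,\infty)$, we may instead take $\theta\equiv0$. Then $m(S)\le2LK_0$.
- For general polynomially bounded convex $g$, convexity gives $\mu([K,2K])\le C(K^{p_0-1}+K^{-p_0-1})$. Take $p=p_0+1$, with $\theta=p$ for $K\ge1$ and $\theta=-p$ for $K<1$.

Define
$$w=K(S/K)^\theta e^{\theta(\theta-1)\tau/2},\qquad z=\frac{\log(S/K)+(\theta-\frac12)\tau}{\sqrt\tau},$$
$$H(S,\tau)=\int\frac{w}{8+z^2}\,\mu(dK),\qquad H_a=\tau^{-a}H.$$
Then $H\le e^{p(p+1)\tau/2}m(S)$, and $H\le m(S)$ for the first two choices of $\theta$. For a function $P(S,\tau)$, write
$$\mathcal E_rP=P(S(1+r),\tau-r^2)-P(S,\tau)-r\,DP(S,\tau).$$

**Lemma 8.** *There are constants $C$ and $M\ge\max\{2,32C\}$, depending only on $p$, such that the following hold for $T\ge1$, $0<\tau\le T$ and $|r|\le\zeta\le1/2$.*

1. *$|\kappa|\le C\sqrt T\,H_1$ and $\mathcal LH\ge H_1/8$.*
2. *If $\tau\ge2\zeta^2$, then $|\mathcal E_rU|\le C\sqrt T|r|^3H_1$ and $|\mathcal E_rU-\kappa r^3|\le CTr^4H_{3/2}$.*
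3. *If $MT\zeta\le1$ and $\tau\ge M^2\zeta^2$, then $\mathcal E_rH_a\le-r^2H_{a+1}/32$ for $a\in\{0,\frac1{16}\}$.*
4. *If $\max\{0,\tau-2\}\le\tau'\le\tau$, then $0\le U(S,\tau)-U(S,\tau')\le C(\sqrt\tau-\sqrt{\tau'})H(S,\tau)$.*

From now on let $T=1+c$ and $\tau_k=c_k+M^2\zeta^2$. If $MT\zeta\le1$, then $M^2\zeta^2\le\tau_k\le T$. Part 3 shows that, for any admissible sequence and $a\in\{0,\frac1{16}\}$,
$$\mathbb E\,H_a(S_n,\tau_n)+\frac1{32}\,\mathbb E\sum_kr_k^2H_{a+1}(S_{k-1},\tau_{k-1})\le H_a(S,\tau_0).\tag{9}$$

*Proof of Theorem 2.* We may assume $c=\bar c\le n\zeta^2$. Suppose first that $MT\zeta\le1$. Let $\Psi=U+M\sqrt T\,\zeta H$, and let the Investor play
$$\Delta_k=D\Psi(S_{k-1},\tau_{k-1}).\tag{10}$$
Parts 2 and 3 of Lemma 8 give $\mathcal E_r\Psi\le0$. Since $g\le\Psi$, telescoping shows that on every path
$$g(S_n)-\sum_k\Delta_kr_k\le\Psi(S,\tau_0)\le U(S,c)+C'\sqrt T\,\zeta H(S,\tau_0).$$
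The last step uses part 4, and $C'$ denotes a constant depending only on $p$.

For the reverse inequality, use the symmetric strategy. Part 2 and (9) with $a=0$ give
$$|\mathbb E\,U(S_n,\tau_n)-U(S,\tau_0)|\le32C\sqrt T\,\zeta H(S,\tau_0).$$
Since $\tau_n\le(M^2+1)\zeta^2\le2$, part 4 and (9) give
$$\mathbb E[U(S_n,\tau_n)-g(S_n)]\le C'\zeta H(S,\tau_0).$$
Together with $U(S,\tau_0)\ge U(S,c)$, these bounds show that, for every convex polynomially bounded $g$,
$$|V^{(n)}_\zeta(S;c)-U(S,c)|\le C'\sqrt T\,\zeta H(S,\tau_0).\tag{11}$$
For the first two choices of $\theta$ we have $H\le m$, and the theorem follows in this case.

Now suppose $MT\zeta>1$. Any positive $X$ with mean $S$ satisfies $0\le\mathbb E(X-K)_+-(S-K)_+\le\min\{S,K\}$. So for these choices of $\theta$, both $V^{(n)}_\zeta$ and $U$ lie in $[g(S),g(S)+m(S)]$. Their difference is at most $m(S)\le MT\zeta\,m(S)$. ∎

## A Proofs of Lemma 5 and Lemma 7

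*Proof of Lemma 5.* Write $r=s\min\{\zeta,\sqrt c\}$ with $s\in[-1,1]$. Induction on $n$ shows that $V^{(n)}_\zeta$ is locally bounded and upper semicontinuous, hence Borel.

For a bounded function $\psi$ on a symmetric interval, $\inf_\Delta\sup_r\{\psi(r)-\Delta r\}$ is the value at $0$ of the least concave majorant of $\psi$. This value dominates the average of $\psi$ under any mean-zero law. It is also the supremum of these averages over laws with at most two atoms (compare [10, Proposition 3.1]).

The first fact makes $V^{(n-k)}_\zeta(S_k;c_k)$ a supermartingale for every admissible sequence. The second, applied at each of finitely many nodes, produces trees whose expected payoff is arbitrarily close to $V^{(n)}_\zeta$.

For the moments, $(1+r)^je^{-C_jr^2}\le1+jr$ for a suitable $C_j$ and small $|r|$. Multiplying over rounds gives $\mathbb E\,S_n^j\le S^je^{C_jc}$. For $|j|\ge2$, apply Doob's $L^2$ inequality to the submartingale $S_k^{j/2}$. Smaller exponents follow by Jensen's inequality. ∎

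*Proof of Lemma 7.* We have $\mathbb E\,t_n=\mathbb E\sum r_k^2\le c$ and $\mathbb E_{k-1}(r_k^2-v_k)^2\le\zeta^2v_k$. Doob's inequality therefore bounds $\mathbb E\max_k|c-c_k-t_k|$ by $O(\zeta)$.

Let $\ell_k=\sigma_k-\sigma_{k-1}$. The Itô isometry gives
$$v_k=\mathbb E_{k-1}\int_{\sigma_{k-1}}^{\sigma_k}\big(G(t)/G(\sigma_{k-1})\big)^2dt,$$
so $\mathbb E_{k-1}\ell_k=v_k(1+O(\zeta))$. The same computation bounds the expected exit time from any point of the interval by $O(\zeta^2)$. By the Markov property,
$$\mathbb E_{k-1}\ell_k^2=2\int_0^\infty\mathbb E_{k-1}(\ell_k-t)_+\,dt\le O(\zeta^2)\,\mathbb E_{k-1}\ell_k.$$
Thus $\sigma_k-t_k$ is the sum of a martingale with second moment $O(\zeta^2)$ and a term bounded by $O(\zeta)t_n$. Apply Doob's inequality once more. ∎

## B Proof of Lemma 8

Every inequality is preserved under integration in $\mu$, and $m(S)<\infty$ justifies differentiating under the integral. So we may take $\mu$ to be a unit point mass, with $\theta$ constant. Constants below depend only on $p$.

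For a smooth function $u$, write $[u]_a=w\tau^{-a}u(z)$. Let $h(z)=1/(8+z^2)$. Then $H_a=[h]_a$. Substituting $d=z-\theta\sqrt\tau$ in (1) gives $\Gamma=[\phi]_{1/2}$. Direct differentiation yields
$$D[u]_a=\theta[u]_a+[u']_{a+1/2},$$
$$\partial_\tau[u]_a=\tfrac12\theta(\theta-1)[u]_a+(\theta-\tfrac12)[u']_{a+1/2}-[au+\tfrac12zu']_{a+1},$$
and hence $\mathcal L[u]_a=-[au+\frac12zu'+\frac12u'']_{a+1}$.

**Part 1.** Since $h\le1/8$,
$$-\tfrac12(zh'+h'')=h^2(1+z^2-4z^2h)\ge h^2(1+z^2/2)\ge h/8.$$
Therefore
$$\mathcal LH_a\ge(\tfrac18-a)H_{a+1}.\tag{12}$$

Any function obtained from $\phi$ or $h$ by finitely many applications of $d/dz$ and $z\,d/dz$ is $O(h)$. With $\omega=1+\tau^{-1/2}$, it follows that
$$|D^i\partial_\tau^j[u]_a|\le C\omega^{i+2j}H_a\qquad(u\in\{\phi,h\},\ \ i,j\le3,\ \ 0\le a\le1).\tag{13}$$
Since $\omega\le2\sqrt{T/\tau}$, we get $|\kappa|\le C\omega H_{1/2}\le C\sqrt T H_1$.

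**Derivatives along a step.** Let $\tau\ge2\zeta^2$ and $|s|\le\zeta$, and put $\psi_P(s)=P(S(1+s),\tau-s^2)$. Passing from $(S,\tau)$ to $(S(1+s),\tau-s^2)$ changes $\tau$, $\omega$ and $w$ by bounded factors. It changes $z\sqrt\tau$ by $O(|s|)=O(\sqrt\tau)$, so $h(z)$ also changes by a bounded factor. Moreover $|s|\omega\le2$.

Along this curve, $d/ds$ acts as $(1+s)^{-1}D-2s\partial_\tau$. Assign the *order* $i+2j-l$ to a term
$$(1+s)^{-\nu}s^lD^i\partial_\tau^jP.$$
Each differentiation in $s$ raises the order by at most one. By (13), when $P=H_a$ a term of order at most $k\ge0$ is $O(\omega^kH_a(S,\tau))$. When $P=\Gamma$ it is $O(\omega^kH_{1/2}(S,\tau))$.

**Part 2.** Using $U_\tau=\Gamma/2$ and $(D^2-D)U=\Gamma$, we find
$$\psi_U''(s)=\big((1+s)^{-2}-1\big)\Gamma-\frac{2s}{1+s}D\Gamma+2s^2\Gamma_\tau,$$
with the right side evaluated at $(S(1+s),\tau-s^2)$. Thus $\psi_U''(0)=0$ and $\psi_U'''(0)=6\kappa$. Every term on the right has order at most zero, so
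$$|\psi_U'''|\le C\omega H_{1/2},\qquad|\psi_U''''|\le C\omega^2H_{1/2}.$$
Taylor's theorem and $\omega\le2\sqrt{T/\tau}$ give both bounds.

**Part 3.** For $P=H_a$ we have $\psi_P''(0)=-2\mathcal LH_a$ and $|\psi_P'''|\le C\omega^3H_a$. By (12), for $a\le1/16$,
$$\mathcal E_rH_a\le-r^2H_{a+1}\big(\tfrac1{16}-C\zeta\omega^3\tau\big).$$
Under the hypotheses, $\zeta\omega^3\tau\le4\zeta(\tau+\tau^{-1/2})\le8/M$. It suffices to take $M$ large.

**Part 4.** Let $s>0$ with $\tau-2\le s\le\tau$. The values of $w$ at $s$ and at $\tau$ are comparable, and $|z(\tau)|\le|z(s)|+C$. So $H(S,s)\le CH(S,\tau)$, and
$$0\le U_\tau(S,s)=\tfrac12\Gamma(S,s)\le Cs^{-1/2}H(S,\tau).$$
Integrate over $s\in(\tau',\tau)$. ∎

## C Proof of Lemma 6

Take $M$ from Lemma 8. Constants may now depend on $g$, $S$ and $c$. For small $\zeta$, the right side of (9) is $O(1)$.

**Part 1.** Telescope $U(S_k,\tau_k)$ and take expectations. The terms $r_kDU$ have mean zero. Since $\tau_{k-1}\ge\zeta^2$, the remainder in Lemma 8(2) is at most
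$$Cr_k^4H_{3/2}\le C\zeta^2(\zeta^2)^{-7/16}r_k^2H_{17/16}=C\zeta^{9/8}r_k^2H_{17/16}.$$
By (9) with $a=1/16$, the expected sum of these remainders is $O(\zeta^{9/8})$. Also $U(S,\tau_0)=U(S,c)+O(\zeta^2)$. This proves the identity. The cubic sum is $O(\zeta)$ by Lemma 8(1) and (9) with $a=0$.

**Part 2.** Here $\tau_n=O(\zeta^2)$. Lemma 8(4) and (9) give
$$Y\le C\,\mathbb E\big[\tau_n^{9/16}H_{1/16}(S_n,\tau_n)\big]=O(\zeta^{9/8}).$$

**Part 3.** Apply Itô's formula, with localization, to the nonnegative process $H(SG(t),c-t)$. Lemma 8(1) gives
$$\mathbb E\int_0^cH_1(SG(t),c-t)\,dt\le8H(S,c),$$
and hence $A_\infty<\infty$.

Let $f=\chi\kappa$, where $0\le\chi\le1$ is continuous, has compact support in $(0,\infty)^2$, and equals $1$ on $[1/R,R]\times[\eta,T]$. At a point $(x,\tau)$ with $\tau\le T$ there are two ways in which $\chi$ can differ from $1$.

- If $\tau<\eta$, then $|\kappa|\le C\eta^{1/16}H_{17/16}$.
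- If $\tau\ge\eta$ and $x\notin[1/R,R]$, then $|\kappa|\le C\eta^{-1}R^{-1}(x^{p+1}+x^{-p-1})$.

By (9), the moment bound of Lemma 5 and $\sum r_k^2\le c$,
$$\mathbb E\sum_kr_k^2|\kappa-f|(S_{k-1},\tau_{k-1})\le C\eta^{1/16}+\frac C{\eta R}.$$
Choose $\eta$ small and then $R$ large. Dominated convergence makes the integral in part 3 small as well. ∎

## D The Coefficient and the European Call

### D.1 Positivity

For $0<b<\infty$, the constant control $q=b/c$ gives $A_b\ge\frac b{b+c}A_\infty$. So it is enough to consider $A_\infty$.

If $A_\infty=0$, then $\kappa$ vanishes on $(0,\infty)\times(0,c)$. Thus $S^3U_{SS}$ does not depend on $S$, and $U(\cdot,\tau)$ lies in the span of $1$, $S$ and $1/S$ for each $\tau<c$. Letting $\tau\to0$ puts $g$ in the same span.

### D.2 Proof of Formula (3)

For a call or put, (1) gives
$$\kappa(S,\tau)=\frac{K\phi(d)(d-\sqrt\tau)}{3\tau}=\frac{\Gamma(S,\tau)}{3\tau}\Big(\log\frac SK-\frac{3\tau}2\Big),\tag{14}$$
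where $d$ is evaluated at $(S,\tau)$.

Let $X_t=\log(SG(t)/K)$ and $\tau=c-t$. The quantity $\Gamma(SG(t),\tau)/K$ is the conditional density of $X_c$ at zero given $X_t$. Given $X_c=0$, the variable $X_t$ is normal with mean $X_0\tau/c$ and variance $t\tau/c$. With $Z$ standard normal, it follows that
$$\mathbb E|\kappa(SG(t),\tau)|=\frac{\Gamma(S,c)}{3\sqrt c}\,\mathbb E\big|y+Z\sqrt{t/\tau}\big|.$$
Hence $A_\infty=\frac13K\phi(d)I(y)$, where
$$I(y)=\int_0^1\mathbb E\big|y+Z\sqrt{s/(1-s)}\big|\,ds.$$
The function $I$ is even and $I(0)=\sqrt{\pi/2}$. For $y>0$,
$$I'(y)=\mathbb E\frac{y^2}{y^2+Z^2}=y\int_0^\infty e^{-yu}\,\mathbb E\cos(uZ)\,du=\frac{y\,\Phi(-y)}{\phi(y)}.$$
The function $y+\Phi(-y)/\phi(y)$ has the same derivative and the same value at zero. ∎

### D.3 Proof of Theorem 4

Take $\theta=0$, so that $H\le K$. The regret of the Black-Scholes hedge equals
$$U(S,c)+\sum_k\mathcal E_{r_k}U(S_{k-1},c_{k-1})-\big[U(S_n,c_n)-g(S_n)\big].\tag{15}$$
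Let $\gamma=K\phi(1)/3=K/(3\sqrt{2\pi e})$, and recall that $|d|\phi(d)\le\phi(1)$. By (14) and Lemma 8(2), for $2\zeta^2\le\tau\le c$,
$$\mathcal E_rU\le r^2\Big(\frac{\gamma\zeta}\tau+\frac{C\zeta}{\sqrt\tau}+\frac{C\zeta^2}{\tau^{3/2}}\Big).\tag{16}$$
When $r=\zeta$ and $d=1$, the reverse inequality holds with $-C$ in place of $C$.

*Upper bound.* The expression in parentheses decreases in $\tau$. So the rounds with $c_{k-1}\ge2\zeta^2$ contribute at most its integral over $[\zeta^2,c]$, which is $2\gamma\zeta\log(1/\zeta)+O(\zeta)$.

For the other rounds we argue as in [1]. Since $U$ increases in $\tau$ and $\Gamma\le K/\sqrt\tau$,
$$\mathcal E_rU\le U(S(1+r),\tau)-U(S,\tau)-rDU(S,\tau)\le Cr^2/\sqrt\tau.$$
These rounds contribute at most $C\int_0^{2\zeta^2}\tau^{-1/2}d\tau=O(\zeta)$. The bracket in (15) is nonnegative.

*Lower bound.* Fix $\zeta$. Using $j$ equal returns, Nature can move the price to any prescribed level. As $j\to\infty$, this uses $O(1/j)$ of the budget and, by Lemma 8(2), contributes $O(1/j^2)$ to the sum in (15).

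For each integer $i\ge0$ with $c-i\zeta^2\ge3\zeta^2$, let Nature move in this way to the price at which $d=1$ for the budget $c-i\zeta^2$, and then play $r=\zeta$. Letting $j\to\infty$, the reverse of (16) bounds the sum in (15) below by
$$\sum_i\frac{\gamma\zeta^3}{c-i\zeta^2}-O(\zeta)=2\gamma\zeta\log\frac1\zeta-O(\zeta).$$
The final budget is below $3\zeta^2$, so the bracket is $O(\zeta)$ by Lemma 8(4). ∎

## E Proof of Theorem 3

**Sufficiency in parts 1 and 2.** Apply (11) with $\bar c_n=\min\{c,n\zeta_n^2\}$ in place of $c$, and note that $\bar c_n\to c$.

**Convexity is necessary.** Since $V^{(n)}_\zeta\ge g$, convergence forces $U(S,c)\ge g(S)$ for all $S,c$.

Suppose $g$ rises above its chord somewhere on an interval $[x_0,x_1]$. For small $\eta>0$, the function $g(x)-\text{chord}(x)+\eta(x-x_0)(x-x_1)$ has an interior maximum, at $S$ say. So for some $\beta$ and all $x\in[x_0,x_1]$,
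$$g(x)\le g(S)+\beta(x-S)-\eta(x-S)^2.$$
Outside any fixed neighborhood of $1$, the density of $G(c)$ is uniformly $o(c)$ times that of $G(1)$ as $c\to0$. Since $\mathbb E|g(SG(1))|<\infty$, we obtain
$$U(S,c)\le g(S)-\eta S^2c+o(c),$$
a contradiction.

**Polynomial growth is necessary.** Let $g$ be convex. After subtracting an affine function, we may assume $g\ge0$. Take $S=c=1$, $\zeta\le1/2$ and $x\ne1$, and put $\rho=x^{1/n}-1$.

Let Nature use the mean-zero law on $\{\rho,-\zeta\operatorname{sign}\rho\}$ until the second value occurs, and play $0$ afterwards. This strategy is admissible for large $n$, and
$$\mathbb P(S_n=x)\ge(1+|\rho|/\zeta)^{-n}\to e^{-|\log x|/\zeta}.$$
Therefore
$$\lim_nV^{(n)}_\zeta(1;1)\ge\sup_{x\ne1}g(x)e^{-|\log x|/\zeta}.$$
If $g$ is not polynomially bounded, the right side is infinite for every $\zeta$. Choose increasing $n_j\ge j^3$ with $V^{(n_j)}_{1/j}(1;1)\ge j$, and put $\zeta_n=1/j$ for $n_j\le n<n_{j+1}$. Then $\zeta_n\to0$ and $n\zeta_n^2\to\infty$, but the value tends to infinity.

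**Necessity in part 2.** Suppose $n\zeta_n^2\le c'<c$ along a subsequence. By (11), the limit superior of the values along it is at most $U(S,c')<U(S,c)$.

Suppose instead that $\zeta_n\ge\zeta_*>0$ along a subsequence. By monotonicity in $n$ and $\zeta$, it is enough to find one pair $(n',\zeta')$ with $\zeta'\le\zeta_*$ and $V^{(n')}_{\zeta'}(S;c)>U(S,c)$. If $A_\infty>0$, Theorem 1 provides such a pair.

Otherwise $g$ is an affine function plus a positive multiple of $1/x$. Take $n'$ large and $\zeta'=\sqrt{c/n'}$. The symmetric strategy then gives
$$\mathbb E\,S_{n'}^{-1}=S^{-1}(1-c/n')^{-n'}>S^{-1}e^c=\mathbb E\,(SG(c))^{-1},$$
as required.

**Part 3.** By the moment bound in Lemma 5, the variables $g(S_n)$ are uniformly integrable. The variables $g(SG(\sigma))$ with $\sigma\le c$ are dominated by a single integrable variable.

For any sequence of embedded trees, Lemma 7 gives $(\sigma_n-c)_+\to0$ in probability. Hence
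$$\mathbb E\,g(S_n)=\mathbb E\,g\big(SG(\sigma_n\wedge c)\big)+o(1),$$
which proves the upper bound.

Conversely, fix a stopping time $\sigma\le c$. Use embedded steps $\pm\zeta$ as long as $\sigma_{k-1}<\sigma$ and $c_{k-1}\ge\zeta^2$, and play $0$ afterwards. For large $n$ we have $n\zeta^2\ge c$, so at the end either $\sigma_n\ge\sigma$ or $c_n<\zeta^2$. By Lemma 7, this gives $\sigma_n\ge\sigma-o_P(1)$, and also
$$\sigma_n\le\sigma+\max_k(\sigma_k-\sigma_{k-1})=\sigma+o_P(1).$$
Thus $\mathbb E\,g(S_n)\to\mathbb E\,g(SG(\sigma))$, which proves the lower bound. ∎
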